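\documentclass[aps,longbibliography,notitlepage]{revtex4-2}
\usepackage[T1]{fontenc}
\usepackage{amsthm,amsmath,amssymb,mathtools}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\E}{\mathcal{E}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Entanglement Geometry Beyond Cubes:\\ Shape-Independent Entropy Scaling in Translation-Invariant States}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In a translation-invariant quantum state on $\Z^D$, $D\geq2$, the entanglement entropies of cubes control those of all other regions. We derive this from strong subadditivity, without assuming a Hamiltonian, a gap, or a Gaussian structure. First, for large $\ell$, the entropy of the $\ell$-fold dilate of any bounded Lipschitz domain is comparable to that of a cube of side $\ell$, with constants independent of the state. Second, an area law for cubes implies an area law for every finite region, however irregular; this implication fails without translation invariance. A logarithmically enhanced area law extends in the same way, without a second logarithm. Third, we characterize when entanglement is a surface integral. Averaged over the position relative to the lattice, the entropy of dilated Lipschitz domains is asymptotically the boundary integral of a seminorm of the normal if and only if the mutual information across thick cubic shells is negligible. Errors here are measured against the area scale, possibly enhanced, set by cubes. If the state also obeys an area law, the seminorm does not depend on the scale and defines a convex entanglement surface tension.
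\end{abstract}
\maketitle

\section{Introduction}

Entropy inequalities allow the entanglement across one cut of a multipartite state to be estimated from the entanglement across others. Gharahi~\cite{Gharahi} organized such estimates by graphs and hypergraphs of cuts, determined the optimal bound on a one- or two-party cut by any weighted family, and asked whether selected cuts constrain tensor networks beyond one-dimensional chains. On a lattice of dimension $D\geq2$, the most accessible cuts are cubes, while the cut of interest may have any size and shape. We ask how much the cubes determine.

For translation-invariant states, the answer at volume order is classical: the entropy per site does not depend on the shape of a large regular region~\cite{LR68,AL70,LR73}. Ground-state entanglement usually lies below this order. A cube of side $\ell$ is expected to have entropy of order $\ell^{D-1}$, the area law, or $\ell^{D-1}\log\ell$ in the presence of a Fermi surface~\cite{ECP10}. At these orders subadditivity is insufficient. Tiling a ball of radius $\ell$ takes about $(\ell/r)^{D-1}$ cubes of every dyadic side $r\leq\ell$, and summing their entropies loses a factor $\log\ell$. This is exactly the factor that distinguishes the two behaviors.

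Results for general shapes have therefore used the structure of a model. Free fermions obey the Widom formula~\cite{GK06,LSS14}, and the passage from boxes to rough sets is delicate even there~\cite{KDL26}. A recent preprint derives an area law for all regions in two dimensions from a spectral gap~\cite{OAI26}. For gapped phases, a local surface integral is a standard ansatz~\cite{GTV11}. The closest model-independent results are those of Kay and Kay~\cite{KK} and Casini~\cite{Casini04}, who combine strong subadditivity (SSA) with symmetry. They obtain monotonicity for boxes, and Casini derives an area law for polyhedra from Poincar\'e invariance, leaving curved regions aside.

We assume only invariance under lattice translations. Write $\E(A)$ for the entropy of a finite region $A$, $s(r)$ for that of a cube of side $r$, and
\begin{equation}
\kappa(\ell)\coloneqq\max_{1\leq r\leq\ell}\frac{s(r)}{r^{D-1}}.
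\end{equation}
For a bounded Lipschitz domain $\Omega$ and $\ell\geq C_\Omega$, the Shape Comparison Inequality (SCI) reads
\begin{equation}
C_\Omega^{-1}s(\ell)\leq\E(\ell\Omega\cap\Z^D)\leq C_\Omega\,s(\ell).
\end{equation}
The order of growth of entanglement, whatever it is, is thus the same for all such shapes. For an arbitrary finite region with $|\partial A|$ boundary edges, the Perimeter Entanglement Inequality (PEI) gives
\begin{equation}
\E(A)\leq C_D\,\kappa(\ell)\Bigl(|\partial A|+\frac{|A|}{\ell}\Bigr),\qquad \ell\geq1.
\end{equation}
Consequently, an area law for the dilates of one Lipschitz domain implies an area law for every finite region.

We then determine the form of the leading term. Let $\overline{\E}_\ell(\Omega)$ be the entropy of $\ell\Omega$, averaged over its position relative to the lattice. The Surface Entanglement Formula
\begin{equation}
\overline{\E}_\ell(\Omega)=\ell^{D-1}\int_{\partial\Omega}\sigma_\ell(\nu)+o\bigl(\ell^{D-1}\kappa(\ell)\bigr),
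\end{equation}
with seminorms $\sigma_\ell$ of the unit normal $\nu$, holds for all bounded Lipschitz domains if and only if the mutual information across cubic shells of size and thickness proportional to $\ell$ is $o(\ell^{D-1}\kappa(\ell))$. When $\kappa$ is bounded, $\sigma_\ell$ can then be chosen independent of $\ell$. When $\kappa$ grows logarithmically, the formula has the form of the Widom law, with no free-particle assumption.

The key step replaces one curved cut by a nested family of its translates. A Gaussian comparison argument bounds the total entropy of this family by the total entropy of flat cuts, with no sum over scales.

Section~\ref{sec:prelim} sets up the notation. Section~\ref{sec:ineq} proves the three results in the order stated. Section~\ref{sec:examples} shows that their hypotheses are needed and gives consequences for area laws and tensor networks. Section~\ref{sec:conclusion} lists remaining questions.

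\section{Preliminaries}\label{sec:prelim}

\subsection{Entanglement Entropy}

Fix $D\geq2$. A state on $\Z^D$ is a consistent family of density operators $\varrho_A$, indexed by the finite sets $A\subset\Z^D$, with finite one-site entropies. We put $\E(A)\coloneqq-\operatorname{Tr}(\varrho_A\log_2\varrho_A)$. Unless stated otherwise, the state is translation invariant, so that $\E(A+x)=\E(A)$.

The state may be mixed. Given finitely many finite regions, choose a finite set $V$ containing them and regard the exterior of $V$ as one party purifying $\varrho_V$. Accordingly, we set $\E(\bar A)\coloneqq\E(A)$ for the complement $\bar A$ of a finite set. Then SSA~\cite{LR73},
\begin{equation}\label{SSA}
\E(A\cup B)+\E(A\cap B)\leq\E(A)+\E(B),
\end{equation}
holds for all finite or cofinite sets. In particular, each of $A\cup B$, $A\cap B$, and $A\setminus B$ has entropy at most $\E(A)+\E(B)$.

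For disjoint sets we denote unions by juxtaposition and write $\E(X\mid Y)\coloneqq\E(XY)-\E(Y)$ and $\I(X:Z\mid Y)\coloneqq\E(X\mid Y)-\E(X\mid YZ)$. The conditional mutual information lies between $0$ and $2\E(X)$. It does not decrease when $X$ or $Z$ is enlarged, or when a part of $Y$ is moved into $X$ or $Z$. For finite $T\subseteq T'$, the mutual information across the shell $T'\setminus T$ is
\begin{equation}
J(T,T')\coloneqq\I(T:\overline{T'})=\E(T)+\E(T')-\E(T'\setminus T).
\end{equation}
For a mixed state, the exterior $\overline{T'}$ includes the purifying system.

\subsection{Level-Set Entropy}

For a function $\phi:\Z^D\to\R$ that is constant outside a finite set, define
\begin{equation}\label{Lovasz}
\|\phi\|\coloneqq\int_{\R}\E(\{\phi>t\})\,dt.
\end{equation}
This is the Lov\'asz extension of $\E$, which is convex because $\E$ is submodular~\cite{Lovasz83}. It is positively homogeneous, and it is even by complementarity. Hence it is a translation-invariant seminorm. It vanishes on constants and satisfies $\|\one_A\|=\E(A)$. Applying SSA at each level gives
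\begin{equation}\label{lattice}
\|\max\{\phi,\psi\}\|+\|\min\{\phi,\psi\}\|\leq\|\phi\|+\|\psi\|.
\end{equation}

\subsection{Lattice Terminology}

We write $|x|$ for the maximum norm and use it for Lipschitz constants on the lattice. The scales $r$ and $\ell$ are positive integers. The positive constants $C,c$ may change between occurrences and depend only on $D$ and on any indicated subscripts.

The boundary $\partial A$ is the set of nearest-neighbor edges with exactly one endpoint in $A$. A box is a product of integer intervals, and a cube of side $r$ has $r^D$ sites. A dyadic cube has the form $2^jx+\{1,\ldots,2^j\}^D$ with $x\in\Z^D$ and $j\geq0$. The side of a cube $R$ is denoted by $r_R$.

By SSA and translation invariance, the entropy of a box is concave in each side length. Being nonnegative, it is also nondecreasing~\cite{KK,Casini04}. Together with subadditivity, this gives, for positive integers $k$,
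\begin{equation}\label{boxes}
\E(B)\leq s(r)\ \text{ for boxes $B$ with sides at most $r$},\qquad
s(kr)\leq k^Ds(r),\qquad \kappa(k\ell)\leq k^D\kappa(\ell).
\end{equation}

For a positive integer $L$, an \emph{$L$-half-space} is a set $H=\{\tau\leq0\}$, where $\tau:\Z^D\to\Z$ is $L$-Lipschitz and there is $v\in\Z^D$ with $|v|\leq L$ such that $\tau(x+v)=\tau(x)+1$ for all $x$. Replacing $(\tau,v)$ by $(1-\tau,-v)$ shows that $\bar H$ is also an $L$-half-space.

A \emph{Lipschitz domain} is a nonempty bounded open set $\Omega\subset\R^D$, not necessarily connected, that coincides near each boundary point with a rotated strict subgraph of a Lipschitz function. For $\xi\in\R^D$, put
\begin{equation}
\Omega_{\ell,\xi}\coloneqq\{x\in\Z^D\mid (x+\xi)/\ell\in\Omega\},\qquad
\overline{\E}_\ell(\Omega)\coloneqq\int_{[0,1)^D}\E(\Omega_{\ell,\xi})\,d\xi.
\end{equation}

\section{Entanglement Inequalities}\label{sec:ineq}

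\subsection{Comparison and Shape Inequalities}

Our first tool is a form of the Sudakov--Fernique inequality, proved by the usual Gaussian interpolation~\cite{Chatterjee05}. Gaussian comparison for submodular functions is known in probability~\cite{MS00} and was recently used in optimization~\cite{AUV26}. We include the short proof of the version needed here.

\begin{lemma}[Euclidean Comparison Inequality]\label{lem:ECI}
Let $\phi,\psi_0,\ldots,\psi_q:\Z^D\to\R$ be finitely supported, and suppose that
\begin{equation*}
|\phi(x)-\phi(y)|^2\leq\sum_{j}|\psi_j(x)-\psi_j(y)|^2\qquad\text{for all }x,y\in\Z^D.
\end{equation*}
Then $\|\phi\|\leq\sum_j\|\psi_j\|$.
\end{lemma}
\begin{proof}
Let $V$ be a finite set containing all the supports, and regard $\|\cdot\|$ as a function on $\R^{V\cup\{\infty\}}$, where $\infty$ stands for the exterior. Let $F$ be its convolution with a smooth, compactly supported probability density. Equation~\eqref{lattice} gives $\partial_x\partial_yF\leq0$ for $x\neq y$. Invariance under adding constants gives $\sum_y\partial_x\partial_yF=0$.

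Take independent standard Gaussian variables $\gamma,\gamma_0,\ldots,\gamma_q$, and set $X=\gamma\phi$, $Y=\sum_j\gamma_j\psi_j$, and $Z_t=\sqrt{1-t}\,X+\sqrt t\,Y$. Gaussian integration by parts and the vanishing row sums yield
\begin{equation*}
\frac{d}{dt}\mathbb{E}F(Z_t)=-\frac14\sum_{x\neq y}\Bigl[\mathbb{E}(Y_x-Y_y)^2-\mathbb{E}(X_x-X_y)^2\Bigr]\,\mathbb{E}\,\partial_x\partial_yF(Z_t)\geq0.
\end{equation*}
Removing the smoothing, we obtain $\mathbb{E}|\gamma|\,\|\phi\|\leq\mathbb{E}\|Y\|\leq\mathbb{E}|\gamma|\sum_j\|\psi_j\|$.
\end{proof}

Lemma~\ref{lem:ECI} controls an average over level sets. Translation invariance converts it into a bound on a single cut.

\begin{lemma}[Half-Space Inequality]\label{lem:half}
For every $L$-half-space $H$ and every cube $Q$ of side $r$,
\begin{equation}
\E(H\cap Q)\leq C_L\,s(r).
\end{equation}
\end{lemma}
\begin{proof}
Choose a cube $Q^*$ of side $(L+1)r$ containing $Q+tv$ for $t=0,\ldots,r-1$, and put $E_t\coloneqq\{\tau\leq t\}\cap Q^*$. Since $(H\cap Q)+tv=E_t\cap(Q+tv)$, we have $\E(H\cap Q)\leq\E(E_t)+s(r)$. The nested sets $E_t$ are the level sets of $\phi\coloneqq\min\{r,(r-\tau)_+\}\one_{Q^*}$. Averaging over $t$ therefore gives
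\begin{equation*}
\E(H\cap Q)\leq\|\phi\|/r+s(r).
\end{equation*}

Let $a$ be the lowest corner of $Q^*$. Set $\psi_0=r\one_{Q^*}$ and $\psi_i=L(x_i-a_i)\one_{Q^*}$ for $1\leq i\leq D$. The hypothesis of Lemma~\ref{lem:ECI} holds: $\psi_1,\ldots,\psi_D$ account for pairs inside $Q^*$, and $\psi_0$ for pairs with exactly one point in $Q^*$. The level sets of the $\psi_j$ are boxes in $Q^*$, so
\begin{equation*}
\|\phi\|\leq\bigl[1+DL(L+1)\bigr]\,r\,s\bigl((L+1)r\bigr).
\end{equation*}
Equation~\eqref{boxes} completes the proof.
\end{proof}

\begin{theorem}[Shape Comparison Inequality]\label{thm:SCI}
For every Lipschitz domain $\Omega\subset\R^D$ there is a constant $C_\Omega$ such that every translation-invariant state satisfies
\begin{equation}
C_\Omega^{-1}s(\ell)\leq\E(\Omega_{\ell,\xi})\leq C_\Omega\,s(\ell)
\end{equation}
for all $\ell\geq C_\Omega$ and all $\xi\in\R^D$.
\end{theorem}
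\begin{proof}
For the upper bound, cover $\partial\Omega$ by finitely many open balls in each of which $\Omega=\{h<0\}$. Here $h(x)=x\cdot e-g(\pi x)$, with $e$ a unit vector, $\pi$ the projection orthogonal to $e$, and $g$ Lipschitz. If $v$ is a lattice point nearest to a large multiple of $e$, then $h(x+tv)\geq h(x)+t$ for $t\geq0$. The function $\tilde h(x)\coloneqq\ell\,h((x+\xi)/\ell)$ has the same property and the same Lipschitz constant. Hence
\begin{equation*}
\tau(x)\coloneqq\min\{t\in\Z\mid\tilde h(x-tv)<0\}
\end{equation*}
exhibits $\{\tilde h<0\}\cap\Z^D$ as an $L$-half-space, with $L$ independent of $\ell$ and $\xi$.

Tile $\Z^D$ by cubes of side $\lceil\delta\ell\rceil$, where $\delta\leq1$ is small in terms of $\Omega$. The intersection of each tile with $\Omega_{\ell,\xi}$ is then empty, the whole tile, or the intersection of the tile with one of these half-spaces. At most $C_\Omega$ tiles contribute, so subadditivity and Lemma~\ref{lem:half} give the upper bound.

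For the lower bound, we show that every nonempty $A\subseteq\{0,\ldots,r-1\}^D$ satisfies
\begin{equation}\label{lower}
s(r)\leq C\,r^D\,\E(A)/|A|.
\end{equation}
Put $\eta_0(z)=r\one_{|z|\leq2r}$ and $\eta_i(z)=z_i\one_{|z|\leq4r}$ for $1\leq i\leq D$, and define
\begin{equation*}
\psi_j\coloneqq|A|^{-1}\sum_z\eta_j(z)\one_{A+z}.
\end{equation*}
The triangle inequality gives $\|\psi_j\|\leq Cr^{D+1}\E(A)/|A|$. For $i\geq1$, the function $\psi_i(x)-x_i$ is constant on $|x|\leq3r$. Moreover, $\psi_0=r$ on $|x|\leq r$ and $\psi_0=0$ on $|x|>3r$. Lemma~\ref{lem:ECI} therefore applies to $\phi(x)=(r-|x|)_+$. Since $\|\phi\|=\sum_{k=0}^{r-1}s(2k+1)\geq r\,s(r)/2$, Eq.~\eqref{lower} follows.

For large $\ell$, the set $\Omega_{\ell,\xi}$ has at least $c_\Omega\ell^D$ sites and lies in a cube of side $r$ with $\ell\leq r\leq C_\Omega\ell$. Equation~\eqref{lower} and $s(\ell)\leq s(r)$ give the claim.
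\end{proof}

\subsection{Perimeter Inequality}

To treat arbitrary regions, we cut them into Lipschitz pieces of controlled total area. Decompositions of this kind go back to Jones~\cite{Jones90}; see Refs.~\cite{Krandel,SSS25} for related results in higher dimensions. The self-contained lattice argument below adapts three ideas from geometric measure theory: big pieces of Lipschitz graphs~\cite{DJ90}, coding by bad scales~\cite{Jones88}, and removal of the smallest irregular cube~\cite{Young18}.

Given $A$, let $\mu(R)$ count the edges of $\partial A$ with both endpoints in $R$. We write sites as $(z,y)\in\Z^{D-1}\times\Z$.

\begin{lemma}[Lipschitz piece of a boundary]\label{lem:piece}
Let $Q=I\times\{1,\ldots,r\}$ with $I=\{1,\ldots,r\}^{D-1}$. Suppose that
\begin{equation*}
2^{-D-1}\leq|A\cap Q|/|Q|\leq1/2,\qquad\mu(Q)\leq4Dr^{D-1}.
\end{equation*}
After a symmetry of $Q$, there are a set $G\subseteq I$ with $|G|\geq cr^{D-1}$ and an $L$-Lipschitz function $g:\Z^{D-1}\to\Z$, with $L$ an integer depending only on $D$, that have the following properties. For $p\in G$, the site $(p,g(p))$ lies in $A\cap Q$ and $(p,g(p)+1)$ lies in $Q\setminus A$. Moreover, with
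\begin{equation*}
H\coloneqq\{y\leq g(z)\},\qquad d(z)\coloneqq\min_{p\in G}|z-p|,\qquad w(z,y)\coloneqq1+d(z)+|y-g(z)|,
\end{equation*}
one has
\begin{equation}\label{Hardy}
\sum_{x\in(A\triangle H)\cap Q}\frac1{w(x)}\leq Cr^{D-1}.
\end{equation}
\end{lemma}
\begin{proof}
\emph{Good lines.} Let $u=\one_A$ on $Q$. Its variance under the uniform distribution is at least $2^{-D-2}$. By the Efron--Stein inequality~\cite{ES81}, this variance is at most the sum, over the $D$ directions, of the mean variance along lines in that direction. Put $c_0=2^{-D-3}/D$. In some direction, which we take to be that of $y$, at least $c_0r^{D-1}$ lines therefore carry each of the values $0$ and $1$ at least $c_0r$ times.

We label these parallel lines by $z\in I$. A \emph{jump} of the line $z$ is a height $1\leq y<r$ with $u(z,y)\neq u(z,y+1)$. Define
\begin{equation*}
\delta(z,z')\coloneqq\sum_{y=1}^r|u(z,y)-u(z',y)|,\qquad
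m(z)\coloneqq\sum_{z'\sim z}\delta(z,z'),\qquad
m^*(p)\coloneqq\sup_{\rho\geq1}\rho^{1-D}\!\!\sum_{z\in B(p,\rho)}\!\!m(z),
\end{equation*}
where $z'\sim z$ runs over neighbors in $I$ and $B(p,\rho)\coloneqq\{z\in I\mid|z-p|\leq\rho\}$. The total number of jumps is at most $\mu(Q)$, and $\sum_zm(z)\leq2\mu(Q)$. By Markov's inequality and the Hardy--Littlewood maximal inequality, at most $Cr^{D-1}/M$ lines have more than $M$ jumps or have $m^*>M$. Choose $M=M(D)$ so that discarding them leaves at least $c_0r^{D-1}/2$ of the lines found above. Call the remaining lines good.

For a good line $p$ and $1\leq\rho\leq r$, the box $B=B(p,\rho)$ has sides between $\rho$ and $3\rho$. Join each ordered pair of its points by changing one coordinate at a time. Every edge is used at most $3\rho|B|$ times, so the mean of $\delta$ on $B\times B$ is at most $3M\rho$. If $z_j$ are independent uniform points of $B(p,2^{-j}\rho)$, it follows that $\mathbb{E}\,\delta(z_j,z_{j+1})\leq C2^{-j}\rho$. Eventually $z_j=p$, and summing over $j$ gives
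\begin{equation}\label{Poincare}
\sum_{z\in B(p,\rho)}\delta(z,p)\leq C\rho^D.
\end{equation}
This extends trivially to $\rho>r$. For good $p,q$, averaging the triangle inequality over $B(p,|p-q|)\subseteq B(q,2|p-q|)$ yields
\begin{equation}\label{linesLip}
\delta(p,q)\leq C_1|p-q|.
\end{equation}

\emph{Heights.} Set $\theta\coloneqq c_0/(M+1)$. Each good line contains a run of ones and a run of zeros of length at least $\theta r$. After a reflection and discarding at most half of the good lines, the run of ones lies below the run of zeros. Let $a$ be the first height of the former and $b$ the last height of the latter. Choose $g(p)\in[a-1,b]$ to maximize $y\mapsto\sum_{t\leq y}(u(p,t)-\frac12)$. The run of ones lies at or below $g(p)$, and the run of zeros lies above it. For every integer $1\leq k\leq r$,
\begin{equation}\label{density}
\text{the line $p$ has at least $\theta k$ ones in $(g(p)-k,g(p)]$ and at least $\theta k$ zeros in $(g(p),g(p)+k]$.}
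\end{equation}
Indeed, maximality gives the proportion $1/2$ while the interval stays within $[a,b]$, and a longer interval contains the whole run. The case $k=1$ gives the stated property of $(p,g(p))$ and $(p,g(p)+1)$.

If ones occupy the heights $g(p)+k',\ldots,g(p)+k$ with $k'\geq1$, then Eq.~\eqref{density} forces $k'\geq\theta k$. The same holds for runs of zeros below $g(p)$. As there are at most $M+1$ runs,
\begin{equation}\label{lineHardy}
\sum_{y=1}^r\frac{|u(p,y)-\one_{y\leq g(p)}|}{1+|y-g(p)|}\leq\frac{M+1}{\theta}.
\end{equation}

\emph{Selection.} Fix an integer $L\geq\max\{4,8C_1/\theta\}$. Let $\Sigma(p)$ be the set of integers $j\geq0$ for which the line $p$ has a jump $y$ with $2^{j-1}\leq|y-g(p)|<2^{j+2}$. Then $|\Sigma(p)|\leq3M$.

Suppose that $h\coloneqq|g(p)-g(q)|>L|p-q|$, and put $k=\lfloor h/4\rfloor\geq h/8$. Equation~\eqref{linesLip} gives $\delta(p,q)<\theta k$. By Eq.~\eqref{density} for $q$, the line $p$ takes both values in $(g(q)-k,g(q)+k]$, and so has a jump within $h/4$ of $g(q)$. Thus $j=\lfloor\log_2h\rfloor$ belongs to $\Sigma(p)$, and by symmetry to $\Sigma(q)$. For this $j$, the integers $\lfloor g(p)/2^j\rfloor$ and $\lfloor g(q)/2^j\rfloor$ differ by $1$ or $2$.

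Choose independent uniform residues $\omega_j$ modulo $3$, and retain $p$ if $\lfloor g(p)/2^j\rfloor\equiv\omega_j$ for all $j\in\Sigma(p)$. By the preceding paragraph, $g$ is $L$-Lipschitz on the retained set $G$. Each line is retained with probability at least $3^{-3M}$, so some choice gives $|G|\geq cr^{D-1}$. Off $G$, redefine $g(z)\coloneqq\min_{p\in G}[g(p)+L|z-p|]$.

\emph{The weighted sum.} Lines in $G$ contribute at most $Cr^{D-1}$ to Eq.~\eqref{Hardy}, by Eq.~\eqref{lineHardy}. Among the balls $B(z,d(z)/10)$ with $z\in I\setminus G$, select disjoint ones greedily in order of decreasing radius. Let $z_i$ be their centers, $d_i=d(z_i)$, and $p_i\in G$ a point nearest to $z_i$. Disjointness gives $\sum_id_i^{D-1}\leq Cr^{D-1}$.

Every $z\in I\setminus G$ can be assigned an index $i$ with $|z-z_i|\leq d_i/5$. Then $d(z)\geq4d_i/5$ and $|z-p_i|\leq6d_i/5\leq2d(z)$. Consequently, $|g(z)-g(p_i)|\leq2Ld(z)$ and $1+|y-g(p_i)|\leq2Lw(z,y)$. Compare $u(z,y)$ successively with $u(p_i,y)$, $\one_{y\leq g(p_i)}$, and $\one_{y\leq g(z)}$. This shows that the line $z$ contributes at most
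\begin{equation*}
\frac{\delta(z,p_i)}{d(z)}+\frac{2L(M+1)}{\theta}+2L.
\end{equation*}
By Eq.~\eqref{Poincare}, the first term sums to at most $Cd_i^{D-1}$ over the lines assigned to $i$. Equation~\eqref{Hardy} follows.
\end{proof}

Call $A$ \emph{regular} in a dyadic cube $Q$ if $\mu(R)\leq4Dr_R^{D-1}$ for every dyadic $R\subseteq Q$. This condition is unchanged by complementing $A$.

\begin{lemma}[Regular regions]\label{lem:regular}
There is $K=K(D)$ such that, if $A$ is regular in a dyadic cube $Q$ of side $r$ and $|A\cap Q|\leq|Q|/2$, then
\begin{equation}
\E(A\cap Q)\leq K\kappa(r)\mu(Q).
\end{equation}
\end{lemma}
\begin{proof}
We use induction on $r$. For $r=1$ the region is empty. If $|A\cap Q|<2^{-D-1}|Q|$, then $A$ fills at most half of each dyadic child of $Q$, and we sum the inductive bounds.

Otherwise apply Lemma~\ref{lem:piece}. The set $H$ is an $(L+1)$-half-space, with $\tau=y-g(z)$, and $w$ is $\Lambda$-Lipschitz, with $\Lambda=L+2$. Partition $Q$ into the maximal dyadic cubes $R$ that are single sites or satisfy $w\geq2\Lambda r_R$ throughout. Each site $(p,g(p))$ with $p\in G$ has $w=1$ and forms its own cube. Hence all the cubes are smaller than $Q$, and
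\begin{equation}\label{gain}
\sum_R\mu(R)\leq\mu(Q)-|G|.
\end{equation}
By maximality, $w\leq6\Lambda r_R$ on $R$.

Let $u_R\in\{0,1\}$ be a majority value of $\one_A$ on $R$. We decompose
\begin{equation}\label{decomposition}
\one_{A\cap Q}=\one_{H\cap Q}+\sum_R(\one_A-u_R)\one_R+\sum_R(u_R-\one_H)\one_R.
\end{equation}
Up to sign, each term of the first sum is the indicator of a minority set, so its seminorm is at most $K\kappa(r)\mu(R)$ by induction. By Lemma~\ref{lem:half}, each term of the second sum has seminorm at most $C\kappa(r)r_R^{D-1}$. It is nonzero in only two cases.

In the first case, $\one_H$ is constant on $R$ and differs from $u_R$. Then $A\triangle H$ fills at least half of $R$, so $r_R^{D-1}\leq12\Lambda\sum_{x\in R\cap(A\triangle H)}1/w(x)$. By Eq.~\eqref{Hardy}, these cubes satisfy $\sum r_R^{D-1}\leq Cr^{D-1}$.

In the second case, $\one_H$ is not constant on $R$. Then $|y-g(z)|\leq\Lambda r_R\leq w/2$ on $R$, so $R$ lies in the set $\{|y-g(z)|\leq1+d(z)\}$. The sum of $1/w$ over this set is at most $3$ on each line. Since $r_R^{D-1}\leq6\Lambda\sum_{x\in R}1/w(x)$, these cubes also satisfy $\sum r_R^{D-1}\leq Cr^{D-1}$.

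Combining these estimates with Eqs.~\eqref{gain} and~\eqref{decomposition} gives
\begin{equation*}
\E(A\cap Q)\leq\kappa(r)\bigl[K\mu(Q)-Kc\,r^{D-1}+Cr^{D-1}\bigr],
\end{equation*}
where $c$ and $C$ do not depend on $K$. The choice $K=C/c$ closes the induction.
\end{proof}

\begin{theorem}[Perimeter Entanglement Inequality]\label{thm:PEI}
For every translation-invariant state on $\Z^D$, every finite $A\subset\Z^D$, and every $\ell\geq1$,
\begin{equation}\label{PEI}
\E(A)\leq C\,\kappa(\ell)\Bigl(|\partial A|+\frac{|A|}{\ell}\Bigr),
\end{equation}
where $C$ depends only on $D$.
\end{theorem}
\begin{proof}
Suppose first that $A$ is contained in a dyadic cube $Q$ and fills at most half of it. Write $\kappa=\kappa(r_Q)$. We prove
\begin{equation}\label{PEIcube}
\E(A)\leq2(K+1)\kappa\,|\partial A|
\end{equation}
by induction on $|A|$. If $A$ is regular in $Q$, this follows from Lemma~\ref{lem:regular}.

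Otherwise take a smallest dyadic $R\subseteq Q$ with $\mu(R)>4Dr_R^{D-1}$. Then $A$ is regular in every child $R'$ of $R$. Applying Lemma~\ref{lem:regular} to $A$ or to its complement gives $\E(A\cap R')\leq K\kappa\mu(R')+s(r_{R'})$. Hence
\begin{equation*}
\E(A\cap R)\leq\kappa\bigl[K\mu(R)+2r_R^{D-1}\bigr]\leq(K+1)\kappa\mu(R).
\end{equation*}
On the other hand,
\begin{equation*}
|\partial(A\setminus R)|\leq|\partial A|-\mu(R)+2Dr_R^{D-1}\leq|\partial A|-\mu(R)/2.
\end{equation*}
Subadditivity and the inductive bound for $A\setminus R$ prove Eq.~\eqref{PEIcube}.

For general $A$, let $r$ be the power of two with $\ell\leq r<2\ell$. By averaging, we may translate $A$ so that the dyadic grid of side $r$ cuts at most $D|A|/r$ edges inside $A$. The resulting pieces have total perimeter at most $|\partial A|+2D|A|/r$. Each fills at most half of a dyadic cube of side $2r$. Summing Eq.~\eqref{PEIcube} and using Eq.~\eqref{boxes} gives Eq.~\eqref{PEI}.
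\end{proof}

\subsection{Shell Inequality and Surface Formula}

A surface integral requires distant parts of a boundary to contribute independently. The next inequality derives this independence from the mutual information across shells.

\begin{lemma}[Shell Inequality]\label{lem:shell}
Let $T_0\subseteq\cdots\subseteq T_n$ be finite sets and $B\subseteq T_n\setminus T_0$. Then
\begin{equation}
\I(T_0:\overline{T_n}\mid B)\leq\max_{1\leq j\leq n}J(T_{j-1},T_j)+\frac{2\E(B)}{n}.
\end{equation}
\end{lemma}
\begin{proof}
Put $B'=(T_n\setminus T_0)\setminus B$, and let $B_j,B_j'$ be the parts of $B,B'$ in $T_j\setminus T_{j-1}$. Monotonicity, followed by complementarity for the partition $T_{j-1},B_j,B_j',\overline{T_j}$, gives
\begin{equation*}
\I(T_0:\overline{T_n}\mid B)\leq\I(T_{j-1}:\overline{T_j}\mid B_j)
=J(T_{j-1},T_j)+\I(B_j:B_j'\mid T_{j-1})-\I(B_j:B_j').
\end{equation*}
By SSA, $\sum_j\E(B_j\mid T_{j-1})\leq\E(B\mid T_0)$, and likewise for $B'$. The terms $\E(B_jB_j'\mid T_{j-1})$ telescope to $\E(BB'\mid T_0)$. Therefore
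\begin{equation*}
\sum_{j=1}^n\I(B_j:B_j'\mid T_{j-1})\leq\I(B:B'\mid T_0)\leq2\E(B).
\end{equation*}
Averaging the first estimate over $j$ proves the claim.
\end{proof}

Set $\mathcal{A}_\ell\coloneqq\ell^{D-1}\kappa(\ell)$ and $\square_t\coloneqq\{x\in\Z^D\mid|x|\leq t\}$. We exclude the case $s(1)=0$, in which all entropies vanish.

\begin{theorem}[Surface Entanglement Formula]\label{thm:surface}
For a translation-invariant state on $\Z^D$, the following statements about the limit $\ell\to\infty$ are equivalent.
\begin{enumerate}
\item[(a)] For every $\lambda>1$, one has $J(\square_\ell,\square_{\lambda\ell})=o(\mathcal{A}_\ell)$.
\item[(b)] There are seminorms $\sigma_\ell$ on $\R^D$ such that, for every Lipschitz domain $\Omega$,
\begin{equation}\label{surface}
\overline{\E}_\ell(\Omega)=\ell^{D-1}\int_{\partial\Omega}\sigma_\ell(\nu)+o(\mathcal{A}_\ell).
\end{equation}
\end{enumerate}
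If they hold and $\kappa$ is bounded, then there is a single seminorm $\sigma$ such that $\ell^{1-D}\,\overline{\E}_\ell(\Omega)\to\int_{\partial\Omega}\sigma(\nu)$ for every Lipschitz domain $\Omega$.
\end{theorem}
\begin{proof}
Assume (b). Take centered open cubes $U\subsetneq U'$ with half-sides strictly between $1$ and $\lambda$. Apply Eq.~\eqref{surface} to $U$, $U'$, and the open shell between them. The surface integrals cancel, so the mean of $J(U_{\ell,\xi},U'_{\ell,\xi})$ is $o(\mathcal{A}_\ell)$. For large $\ell$, this mean is at least $J(\square_\ell,\square_{\lambda\ell})$, which proves (a).

Now assume (a). By monotonicity of $J$, translation invariance, and Eq.~\eqref{boxes}, any two concentric open cubes $U\subsetneq U'$ satisfy
\begin{equation}\label{shells}
J(U_{\ell,\xi},U'_{\ell,\xi})=o(\mathcal{A}_\ell)\qquad\text{uniformly in }\xi.
\end{equation}
For a bounded, compactly supported function $\phi$ of bounded variation on $\R^D$, define
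\begin{equation*}
N_\ell(\phi)\coloneqq\mathcal{A}_\ell^{-1}\int_{[0,1)^D}\bigl\|\phi\bigl((\cdot+\xi)/\ell\bigr)\bigr\|\,d\xi.
\end{equation*}
This seminorm is invariant under all real translations. For $\phi\geq0$ it obeys the coarea formula $N_\ell(\phi)=\int_0^\infty N_\ell(\one_{\{\phi>t\}})\,dt$. Applying the PEI to the level sets and averaging over $\xi$ gives
\begin{equation}\label{BV}
N_\ell(\phi)\leq C\|\phi\|_{BV},\qquad\|\phi\|_{BV}\coloneqq\int|\phi|+\int|\nabla\phi|.
\end{equation}

\emph{Step 1: locality.} We claim that, if $\phi-\phi'$ equals a constant $b$ near the support of $\beta$, then
\begin{equation}\label{local}
\bigl[N_\ell(\phi+\beta)-N_\ell(\phi)\bigr]-\bigl[N_\ell(\phi'+\beta)-N_\ell(\phi')\bigr]\longrightarrow0.
\end{equation}
Split $\beta$ by a smooth partition of unity and add its pieces one at a time. We may thus assume that $\beta$ is supported in an open cube $U$ and that $\phi=\phi'+b$ on the doubled cube.

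Fix $n$. For $0\leq j\leq n$, let $T_j$ be the set of sites $x$ for which $(x+\xi)/\ell$ lies in the concentric dilate of $U$ by the factor $1+j/n$. At level $t$, the discretized level sets of $\phi$, $\phi+\beta$, $\phi'+b$, and $\phi'+b+\beta$ have the form $XB_tY$, with a common part $B_t\subseteq T_n\setminus T_0$. The part $X\subseteq T_0$ depends only on whether $\beta$ is present, and $Y\subseteq\overline{T_n}$ only on the choice between $\phi$ and $\phi'+b$. Since
\begin{equation*}
\E(XB_tY)=\E(XB_t)+\E(B_tY)-\E(B_t)-\I(X:Y\mid B_t),
\end{equation*}
the alternating sum of the four entropies has modulus at most $2\I(T_0:\overline{T_n}\mid B_t)$.

Only a bounded range of $t$ contributes. Moreover, $\E(B_t)$ is at most $\E(T_0)+\E(T_n)$ plus the entropy of the level set of $\phi$, so its integral over this range and over $\xi$ is $O(\mathcal{A}_\ell)$, independently of $n$. Lemma~\ref{lem:shell} and Eq.~\eqref{shells} therefore bound the expression in Eq.~\eqref{local} by $o(1)+O(1/n)$. As $n$ is arbitrary, the claim follows.

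\emph{Step 2: Lipschitz functions.} By Eq.~\eqref{BV} and separability of $W^{1,1}$, every sequence of scales tending to infinity has a subsequence along which $N_\ell$ converges to a seminorm $N$ on compactly supported Lipschitz functions. Steps 2 and 3 refer to such a subsequence. Equation~\eqref{local} with $\phi'=0$ gives
\begin{equation}\label{additive}
N(\alpha\pm\beta)=N(\alpha)+N(\beta)\qquad\text{if $\alpha$ is constant near the support of $\beta$}.
\end{equation}

Let $\zeta_\varepsilon(t)\coloneqq\operatorname{dist}(t,\varepsilon\Z)$. For $\phi\geq0$, put $\beta_j\coloneqq\min\{(\phi-j\varepsilon/2)_+,\varepsilon/2-\delta\}$ for $j\geq0$. Each $\beta_i$ with $i<j$ is constant near the support of $\beta_j$. By Eq.~\eqref{additive}, $N$ takes the same value on $\sum_j\beta_j$ and $\sum_j(-1)^j\beta_j$. As $\delta\downarrow0$, these sums converge in $W^{1,1}$ to $\phi$ and $\zeta_\varepsilon\circ\phi$. Hence
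\begin{equation}\label{fold}
N(\zeta_\varepsilon\circ\phi)=N(\phi).
\end{equation}

For a cube $V\subset\R^D$ and any Lipschitz $\phi$, define
\begin{equation*}
\phi_{V,\varepsilon}\coloneqq\min\bigl\{\zeta_\varepsilon\circ\phi,\ (\operatorname{dist}(\cdot,\R^D\setminus V)-\varepsilon)_+\bigr\},\qquad
\mathsf{m}(V,\phi)\coloneqq\operatorname*{Lim}_{\varepsilon\to0}N(\phi_{V,\varepsilon}).
\end{equation*}
Here the distance is in the maximum norm, and $\operatorname{Lim}$ is the limit along a fixed ultrafilter. By Eq.~\eqref{BV}, $\mathsf{m}(V,\phi)\leq C\int_V|\nabla\phi|$. Suppose that finitely many cubes tile a set containing the support of $\phi\geq0$. The functions $\phi_{V,\varepsilon}$ have disjoint supports, and their sum differs from $\zeta_\varepsilon\circ\phi$ by $O(\varepsilon)$ in $W^{1,1}$. Equations~\eqref{additive} and~\eqref{fold} give $N(\phi)=\sum_V\mathsf{m}(V,\phi)$. The same argument shows that $\mathsf{m}$ is additive under subdivision of $V$.

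For $p\neq0$, the quantity $\mathsf{m}(V,p\cdot x+b)$ does not depend on $b$. Indeed, changing $b$ modulo $\varepsilon$ amounts to a translation of length $O(\varepsilon)$, and shifting $V$ by this amount changes $\phi_{V,\varepsilon}$ by $O(\varepsilon)$ in $W^{1,1}$. Translation invariance and additivity now give $\mathsf{m}(V,p\cdot x+b)=\sigma(p)\operatorname{vol}V$ for cubes of side $2^{-j}$, where
\begin{equation}\label{sigma}
\sigma(p)\coloneqq\operatorname*{Lim}_{\varepsilon\to0}N(\alpha_{p,\varepsilon}),\qquad\alpha_{p,\varepsilon}\coloneqq(p\cdot x)_{[0,1]^D,\varepsilon}.
\end{equation}
This also holds for $p=0$, where both sides vanish. The function $\sigma$ is even and satisfies $0\leq\sigma(p)\leq C|p|$. Refining the tiling yields
\begin{equation}\label{integral}
N(\phi)=\int\sigma(\nabla\phi)
\end{equation}
for every nonnegative, compactly supported, piecewise affine $\phi$.

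For $q\neq0$, the gradient of $\alpha_{q,\varepsilon}$ is bounded and takes each of the values $\pm q$ on a subset of the unit cube of measure $1/2+O(\varepsilon)$. Applying Eq.~\eqref{integral} to positive multiples of $\alpha_{q,\varepsilon}$ shows that $\sigma$ is positively homogeneous. Next choose $\phi$ with $\phi\geq1$ and $\nabla\phi=p$ on the unit cube. As $\varepsilon\to0$, the inequality $2N(\phi)\leq N(\phi+\alpha_{q,\varepsilon})+N(\phi-\alpha_{q,\varepsilon})$ becomes $2\sigma(p)\leq\sigma(p+q)+\sigma(p-q)$. Thus $\sigma$ is a seminorm, and it is determined by the integrals in Eq.~\eqref{integral}. By density, that equation holds for all nonnegative, compactly supported Lipschitz functions.

\emph{Step 3: domains.} Put $\Delta_\ell(\phi)\coloneqq N_\ell(\phi)-\int\sigma(\nabla\phi)$. The integral is the anisotropic total variation, which equals $\int_{\partial\Omega}\sigma(\nu)$ for $\phi=\one_\Omega$. The deficit $\Delta_\ell$ is translation invariant and obeys the coarea formula and Eq.~\eqref{local}. By Step 2, it tends to zero on nonnegative Lipschitz functions.

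Suppose that two Lipschitz domains $\Omega,\Omega'$ agree outside a compact subset of a rotated open cylinder $W\times(-h,h)$, where $W$ is a ball. Suppose also that inside the cylinder they are the subgraphs of Lipschitz functions $g,g':W\to(-h,h)$. We claim that
\begin{equation}\label{move}
\Delta_\ell(\one_\Omega)-\Delta_\ell(\one_{\Omega'})\longrightarrow0.
\end{equation}
For $0\leq t\leq1$, let $E_t\coloneqq\{(z,y)\mid z\in W,\ -2h<y<g(z)+t\}$, and define $E_t'$ from $g'$. Translated down by $t$, these sets agree with $\Omega$ and $\Omega'$ in the cylinder. By locality, the expression in Eq.~\eqref{move} equals $\Delta_\ell(\one_{E_t})-\Delta_\ell(\one_{E_t'})+o(1)$ for each $t$.

Integrating over $t$, with dominated convergence justified by Eq.~\eqref{BV}, shows that it equals $\Delta_\ell(\phi)-\Delta_\ell(\phi')+o(1)$. Here $\phi=\int_0^1\one_{E_t}\,dt$, and $\phi'$ is defined likewise. These functions are Lipschitz on $W\times(-2h,\infty)$ and differ only on a compact subset of it. By locality, we may multiply both by a smooth nonnegative cutoff that is supported in this open set and equals one near that compact subset. Both deficits then tend to zero, which proves Eq.~\eqref{move}.

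Now let $\rho$ be the signed Euclidean distance to $\partial\Omega$, positive inside. Because $\Omega$ is Lipschitz, $\partial\Omega$ is covered by finitely many cylinders $Z_i$ in which $\rho$ decreases along the axis at a rate bounded away from zero, from positive values on the closed bottom face to negative values on the closed top face. Choose smooth $\chi_i\geq0$, compactly supported in $Z_i$, whose sum is at most one and equals one near $\partial\Omega$.

For $0<t<t_0$ with $t_0$ small, the sets $\{\rho>t\sum_{i\leq j}\chi_i\}$ are uniformly Lipschitz subgraphs in every $Z_i$. Consecutive sets satisfy the hypothesis of Eq.~\eqref{move}, and they lead from $\Omega$ to $\{\rho>t\}$. Averaging over $t$ therefore gives
\begin{equation*}
\Delta_\ell(\one_\Omega)=\Delta_\ell\bigl(\min\{\rho_+/t_0,1\}\bigr)+o(1)\longrightarrow0.
\end{equation*}

\emph{Step 4: all scales.} Let $(\phi_j)$ be $W^{1,1}$-dense among the nonnegative, compactly supported Lipschitz functions. In the compact set of seminorms obeying the bound $C|p|$ of Step 2, let $\tilde\sigma_\ell$ minimize
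\begin{equation*}
\sum_j2^{-j}\min\Bigl\{1,\Bigl|N_\ell(\phi_j)-\int\tilde\sigma_\ell(\nabla\phi_j)\Bigr|\Bigr\}.
\end{equation*}
Along any subsequence as in Step 2, the minimum tends to zero, so $\tilde\sigma_\ell\to\sigma$. Step 3 then gives $N_\ell(\one_\Omega)-\int_{\partial\Omega}\tilde\sigma_\ell(\nu)\to0$ along it. Every sequence of scales has such a subsequence. Hence (b) holds with $\sigma_\ell=\kappa(\ell)\tilde\sigma_\ell$.

\emph{Step 5: bounded $\kappa$.} In this case $\kappa$ has a positive limit, and we may normalize $N_\ell$ by $\ell^{D-1}$. It remains to show that the seminorms $\sigma,\sigma'$ obtained in Step 2 from two subsequences coincide.

Fix a nonnegative, compactly supported, piecewise affine $\phi$ and a small $\varepsilon$. For scales $t\leq\ell$, put $h=t/\ell$ and tile $\R^D$ by cubes $V$ of side $(1+\sqrt\varepsilon)h$. Whenever $\phi$ is affine on $V$ with gradient $p\neq0$, choose $x_V$ such that $x_V+h[0,1]^D\subseteq V$ and $\phi(x_V)\in h\varepsilon\Z$. This is possible once $\sqrt\varepsilon\leq|p|$. Set
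\begin{equation*}
\alpha_V(x)\coloneqq h\,\alpha_{p,\varepsilon}\bigl((x-x_V)/h\bigr).
\end{equation*}
Scaling gives $N_\ell(\alpha_V)=h^DN_t(\alpha_{p,\varepsilon})$. Also $\|\zeta_{h\varepsilon}\circ\phi-\sum_V\alpha_V\|_{BV}\leq C_\phi(h+\sqrt\varepsilon)$, because this difference is bounded by $h\varepsilon$ and its bounded gradient vanishes outside a set of measure $C_\phi(h+\sqrt\varepsilon)$.

On the lattice, $\alpha_V$ is supported in a cube of side $(1-2\varepsilon)t$, and the other summands vanish on the concentric cube of side $t$. By Eq.~\eqref{shells}, adding $\alpha_V$ to other summands falls short of additivity by $o(t^{D-1})$ at each level, over a range of levels of length at most $h$. There are at most $C_\phi h^{-D}$ summands. Therefore
\begin{equation*}
N_\ell\Bigl(\sum_V\alpha_V\Bigr)\geq\sum_VN_\ell(\alpha_V)-\omega(t),
\end{equation*}
where $\omega(t)$ does not depend on $\ell$ and tends to zero as $t\to\infty$ for fixed $\phi$ and $\varepsilon$. Lemma~\ref{lem:ECI} gives $N_\ell(\phi)\geq N_\ell(\zeta_{h\varepsilon}\circ\phi)$, and so
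\begin{equation*}
N_\ell(\phi)\geq\int N_t(\alpha_{\nabla\phi(x),\varepsilon})\,dx-C_\phi(h+\sqrt\varepsilon)-\omega(t).
\end{equation*}
Let $\ell\to\infty$ along the subsequence for $\sigma'$, then $t\to\infty$ along that for $\sigma$, and finally $\varepsilon\to0$. Equation~\eqref{sigma} yields $\int\sigma'(\nabla\phi)\geq\int\sigma(\nabla\phi)$. By symmetry, $\sigma=\sigma'$.
\end{proof}

\begin{remark}
Condition (a) is an asymptotic relaxation of the first axiom of the entanglement bootstrap~\cite{SKK20}, which requires $J$ to vanish exactly. If $\kappa(\ell)\to\infty$, the bound $J(\square_\ell,\square_{\lambda\ell})=O(\ell^{D-1})$ for each $\lambda>1$ already suffices.
\end{remark}

\begin{remark}
The proofs use only that $\E$ is a translation-invariant, complement-symmetric submodular function with $\E(\emptyset)=0$. They therefore also apply to the disorder-averaged entropy of a statistically homogeneous ensemble, whenever this average is finite.
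\end{remark}

\section{Examples and Applications}\label{sec:examples}

\subsection{Representative States and Sharpness}

The first example shows that, without translation invariance, the logarithm lost in a dyadic tiling can really occur.

\begin{example}\label{ex:log}
For every $j\geq0$ and every site $x$ with $x_1-x_2=2^j$, place a Bell pair between $x$ and $x-2^{j+1}e_1$. Put the unused sites in pure states. This requires one qubit per site.

A cube of side $r$ separates at most $2^{j+2}r^{D-2}$ pairs of type $j$, because such a pair crosses one of its two faces normal to $e_1$. The types with $2^j\leq r$ thus contribute at most $8r^{D-1}$. The cube meets at most two of the hyperplanes $x_1-x_2=\pm2^j$ with $2^j>r$, and each contributes at most $r^{D-1}$. Every cube therefore has entropy at most $10r^{D-1}$.

However, the convex region $\{x\in\square_\ell\mid x_1>x_2\}$ separates at least $\ell^{D-1}$ pairs of every type with $2^j\leq\ell$. Its entropy is at least $\ell^{D-1}\log_2\ell$.
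\end{example}

The shell condition in Theorem~\ref{thm:surface} does not follow from the area law.

\begin{example}
Put each lattice line parallel to $e_1$, independently, in the equal mixture of the all-zero and all-one configurations. Then $\E(A)$ counts the lines meeting $A$, and $s(r)=r^{D-1}$. For large $\ell$ one has $J(\square_\ell,\square_{\lambda\ell})=(2\ell+1)^{D-1}$, so the surface formula fails.
\end{example}

Conversely, the surface tensions that occur are dense among all seminorms.

\begin{example}
Fix a finite set $P\subset\Z^D$ with at least two sites. On every translate of $P$, place an independent generalized GHZ state with entropy $h\in(0,1]$ across each nontrivial cut. The area law holds, and $J$ vanishes across sufficiently thick shells. Here $\|\phi\|=h\sum_x(\max_{x+P}\phi-\min_{x+P}\phi)$. Testing Eq.~\eqref{integral}, normalized by $\ell^{D-1}$, on smooth functions gives
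\begin{equation*}
\sigma(\nu)=h\max_{a,b\in P}\nu\cdot(a-b).
\end{equation*}
This is the width function of the convex hull of $hP$. Every seminorm is the width function of a compact convex set, and so is a limit of such tensions.
\end{example}

\subsection{Area Laws and Tensor Networks}

\begin{corollary}[Area law from one shape]\label{cor:area}
For a translation-invariant state on $\Z^D$, the following are equivalent:
\begin{enumerate}
\item[(i)] $\E(\ell\Omega\cap\Z^D)=O(\ell^{D-1})$ for some Lipschitz domain $\Omega$;
\item[(ii)] $s(r)=O(r^{D-1})$;
\item[(iii)] $\E(A)/|\partial A|$ is bounded over all nonempty finite regions.
\end{enumerate}
If instead $s(r)\leq\kappa_0r^{D-1}\log_2(2r)$ for all $r$, then every nonempty finite region satisfies
\begin{equation}
\E(A)\leq C\kappa_0\,|\partial A|\log_2\Bigl(2+\frac{|A|}{|\partial A|}\Bigr).
\end{equation}
\end{corollary}
\begin{proof}
The SCI gives the equivalence of (i) and (ii). Letting $\ell\to\infty$ in the PEI shows that (ii) implies (iii), and the converse is immediate. For the last statement, take $\ell=\lceil|A|/|\partial A|\rceil$ in the PEI.
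\end{proof}

A projected entangled pair state with nearest-neighbor bonds of dimension $\chi$ satisfies $\E(A)\leq|\partial A|\log_2\chi$~\cite{ECP10}. The best lower bound on $\log_2\chi$ obtainable in this way is $\sup_A\E(A)/|\partial A|$. For translation-invariant states, the PEI gives
\begin{equation}
\sup_{Q\ \mathrm{cube}}\frac{\E(Q)}{|\partial Q|}\leq\sup_{A}\frac{\E(A)}{|\partial A|}\leq C\sup_{Q\ \mathrm{cube}}\frac{\E(Q)}{|\partial Q|}.
\end{equation}
This bears on the tensor-network question of Ref.~\cite{Gharahi}. For such states, no family of cuts improves this bound on $\log_2\chi$ over cubes by more than a factor depending on $D$. Without translation invariance, the choice of cuts can be decisive. In Example~\ref{ex:log}, the bound from cubes is finite, while diagonal cuts exclude every finite bond dimension.

\section{Conclusion}\label{sec:conclusion}

SSA and translation invariance make the order of growth of entanglement the same for all Lipschitz shapes, and they extend area laws from cubes to arbitrary finite regions. A single condition on cubic shells characterizes the states whose position-averaged entropy is a surface integral at the scale $\ell^{D-1}\kappa(\ell)$. For such states, an area law yields a scale-independent convex surface tension.

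We have not verified the shell condition for a general class of interacting ground states, and doing so would give the surface formula for that class. Other questions are whether the average over positions can be removed for smooth domains, whether $\sigma_\ell/\kappa(\ell)$ converges for physical states with a logarithmic enhancement, and how large the optimal constant in the PEI is.

\end{document}
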